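\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cand}[1]{\mathsf{#1}}
\newcommand{\ME}{{\mathcal E}}
\newcommand{\MK}{{\mathcal K}}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\IAC}{IAC}
\DeclareMathOperator{\IC}{IC}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title[When the Two Impartial Cultures Agree]{Polyhedral Symmetry with Many Candidates:\\ When the Two Impartial Cultures Agree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{91B12, 91B14, 52B15, 60F05}
\keywords{Social choice, Impartial Anonymous Culture, Condorcet's paradox, symmetric polyhedra, solid angles}

\begin{document}

\begin{abstract}
Probabilities of election outcomes under the Impartial Anonymous Culture (IAC) are given by lattice point counts in dimension $m!$, and have been computed exactly only for very small numbers $m$ of candidates. We use the symmetry among the candidates to treat large $m$. Consider events built from at most exponentially many polyhedral cones, whose inequalities are tied at the uniform profile and compare at most $(\frac12-\varepsilon)m$ candidates at a time. We prove that IAC and the Impartial Culture (IC) give such events the same probability as $m\to\infty$, uniformly in the number of voters. With $(\frac12+\varepsilon)m$ candidates at a time this fails. For large electorates, we determine the IAC probability of a Condorcet winner to within $0.4\,m^5/m!^2$ for all $m\ge7$. For every $m\ge3$ it lies strictly between the IC probabilities for $m$ and for $m-1$ candidates. A monotonicity conjecture of Bruns and Ichim is thereby proved for the existence of a Condorcet winner. We disprove it for the Condorcet efficiency of the Borda rule.
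\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Two models dominate the literature on the likelihood of election outcomes (see \cite{Ge06,GL11}). Under the Impartial Culture (IC), voters choose their rankings independently and uniformly. Under the Impartial Anonymous Culture (IAC), all possible tallies of the rankings are equally likely. With $m$ candidates, IAC leads to counting integral points in polytopes of dimension $m!-1$, and for large electorates to volumes of these polytopes.

Progress on such volumes has come one candidate at a time. The limiting probability of Condorcet's paradox was found for three candidates by Gehrlein and Fishburn \cite{GF76} and for four by Gehrlein \cite{Ge01}. Sch\"urmann \cite{Sc13} obtained further values for four candidates by merging equal columns of the linear systems. He suggested using the remaining symmetries to deal with five or more. Bruns and Ichim \cite{BI23} reached five candidates, partly on a computer cluster. They conjectured that each sequence in their table of limiting probabilities decreases with $m$. Recently Dumitru and Ichim \cite{DI26} computed the probability of Condorcet's paradox for six candidates.

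Much more is known under IC, for instance May's asymptotics \cite{Ma71} and the monotonicity theorems of Kim and Shin \cite{KS26}. For Condorcet's paradox, Berg and Bjurulf \cite{BB83} suggested that the two cultures differ little once there are several candidates. Yet for large electorates the two distributions are almost mutually singular. We know of no earlier theorem that says for which events they agree.

In this paper we give such a theorem. It concerns \emph{balanced} linear systems, whose inequalities are tied when all rankings are equally frequent. The relevant parameter is the rank $r$ of the system together with all its images under relabelings of the candidates. For an event built from $k$ such cones, and for any number of voters, we show that the two probabilities differ by at most a constant times
\[
k\,(r^2/m!)^{1/5}\log^3 m! .
\]
This covers scoring rules, their runoff and elimination versions, and the majority relation. The threshold $\sqrt{m!}$ for the rank has the best possible exponent. In terms of ballots, the cultures part when the inequalities compare more than half of the candidates at a time.

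For Condorcet's paradox we also find the leading term of the difference, with an explicit error. If $P_m$ and $Q_m$ are the limiting probabilities of a Condorcet winner under IAC and IC, we obtain
\[
P_3>Q_3>P_4>Q_4>P_5>Q_5>\cdots .
\]
Our argument covers $m\ge7$, and the known exact values supply the smaller cases. This proves the conjecture of Bruns and Ichim for the sequence $P_m$. The conjecture as a whole is false, because the Condorcet efficiency of the Borda rule tends to~$1$.

In Section~\ref{sec:systems} we define the rank and bound it for the usual examples. In Section~\ref{sec:angles} we compare both cultures with a solid angle. In Section~\ref{sec:half} we establish the threshold. In Section~\ref{sec:examples} we return to the three examples of \cite{Sc13}.

\section{Linear systems and their rank}\label{sec:systems}

\subsection*{Notation}

There are $m\ge3$ candidates, $d=m!$ strict rankings and $n\ge1$ voters. A \emph{voting situation} is a vector $x\in\Z^d_{\ge0}$ with sum $n$, where $x_\pi$ counts the voters with ranking $\pi$. For $\ME\subset\R^d$, let $\IAC_n(\ME)$ and $\IC_n(\ME)$ be the probabilities of $x\in\ME$ in the two cultures. Let $\gamma(\ME)$ be the standard Gaussian measure of $\ME$. For a cone this is its solid angle.

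The letters $G,G',G_1,G_2$ denote independent standard Gaussian vectors, and $\Phi$ is the standard normal distribution function. The letter $C$ denotes absolute constants that may change from line to line.

\subsection*{Balanced systems}

A linear form on $\R^d$ is \emph{balanced} if its coefficients sum to zero. A \emph{cone} is the solution set of finitely many homogeneous linear inequalities, strict or weak. Relabeling the candidates permutes the coordinates of $\R^d$ transitively.

We say that $\ME\subset\R^d$ is an \emph{event of type $(k,r)$} if
\begin{itemize}
\item $\ME$ is obtained from at most $k$ cones by unions, intersections and complements, and
\item all forms defining these cones lie in one space $V$ of balanced forms that is invariant under relabelings and has dimension at most $r$.
\end{itemize}
The number of inequalities is not restricted, and $\ME$ itself need not be symmetric.

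Some condition like balance is needed. Consider the event that more than a fraction $\frac12+d^{-1/2}$ of the voters prefer $\cand a$ to $\cand b$. Its limiting probability under IC is $0$. Under IAC the limiting fraction has a beta distribution with parameters $d/2,d/2$, and the probability tends to $1-\Phi(2)$ as $m$ grows.

\subsection*{The usual examples}

The \emph{margin} of $\cand a$ over $\cand b$ is the number of voters preferring $\cand a$ minus the number preferring $\cand b$. It is a balanced form, and so is the difference of two candidates' scores under any scoring rule. The margins, together with the numbers of voters who put a given candidate in a given position, span an invariant space of dimension at most $2m^2$. Hence the following events have type $(m^2,2m^2)$:
\begin{itemize}
\item a Condorcet winner exists;
\item a Condorcet winner exists and wins under a given scoring rule;
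\item the plurality winner loses the runoff against the second candidate.
\end{itemize}
For elimination rules such as instant runoff or Coombs' rule, we use positions within every subset of the candidates and treat each comparison of scores as a separate cone. This gives $k,r\le m^22^m$. In all these cases $k$ and $r$ are $d^{o(1)}$.

\section{Likelihood of voting events and solid angles}\label{sec:angles}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $m\ge3$, all $n\ge1$ and every event $\ME$ of type $(k,r)$,
\begin{align}
|\IAC_n(\ME)-\gamma(\ME)|&\le Ck\Big(\frac rn+\frac rd\Big)^{1/2}\log^{7/2}d,\label{eq:angle}\\
|\IAC_n(\ME)-\IC_n(\ME)|&\le Ck\Big(\frac{r^2}{d}\Big)^{1/5}\log^3d.\label{eq:uniform}
\end{align}
\end{theorem}

For the usual examples, the relative volume $\lim_n\IAC_n(\ME)$ is thus within $d^{-1/2+o(1)}$ of a solid angle. For every $n$ the two cultures are within $d^{-1/5+o(1)}$ of each other. The proof uses three lemmas.

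\subsection*{The role of symmetry}

We identify forms with vectors. Let $\dim V=r$, let $\Pi$ be the orthogonal projection onto $V$, and let $v_\pi$ be $\sqrt d$ times the column of $\Pi$ indexed by $\pi$. Whether $x$ lies in $\ME$ depends only on the ray through $\sum_\pi x_\pi v_\pi$.

\begin{lemma}\label{lem:sym}
For a uniformly random ranking $\pi$, the vector $v=v_\pi$ in $V\cong\R^r$ satisfies
\begin{equation}\label{eq:iso}
\E v=0,\qquad \E vv^t=I,\qquad |v|^2=r .
\end{equation}
\end{lemma}

\begin{proof}
The first identity expresses balance, and the second is $\Pi\Pi^t=\Pi$. Since $\Pi$ commutes with a transitive group of coordinate permutations, its diagonal entries are equal. Their sum is $r$, so $|v_\pi|^2=d\,\Pi_{\pi\pi}=r$.
\end{proof}

\subsection*{Voters in blocks}

We use the urn description of IAC \cite{Be85} in the form of Blackwell and MacQueen (see \cite{BM73,Pi06}). Suppose that $i\ge0$ voters have been placed. With probability $d/(d+i)$ the next voter opens a new block. Otherwise she joins the block of a uniformly chosen earlier voter. The resulting partition is exchangeable. Each block then receives an independent uniform ranking.

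Given the tally $x$ of the first $i$ voters, the next one has ranking $\pi$ with probability $(1+x_\pi)/(d+i)$. So each voting situation has probability $n!/(d(d+1)\cdots(d+n-1))$, which is IAC. Conditioned on all blocks being singletons we get IC. Hence, for every set $\ME$,
\begin{equation}\label{eq:birthday}
|\IAC_n(\ME)-\IC_n(\ME)|\le n^2/d .
\end{equation}

\begin{lemma}\label{lem:blocks}
With probability at least $1-3/d$, the block sizes $\ell_1,\ell_2,\dots$ satisfy
\[
\max_j\ell_j\le17\log d\,\Big(\frac1n+\frac1d\Big)^{1/2}\Big(\sum_j\ell_j^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Put $\mu=1+n/d$. The number of voters who join the first block is distributed like the first part of a uniform composition of $n-1$ into $d+1$ nonnegative parts. For $h\le n-1$ it is at least $h$ with probability
\[
\prod_{i=1}^d\Big(1-\frac h{n-1+i}\Big)\le e^{-h/\mu}.
\]
By exchangeability, the expected number of blocks of size greater than $h$ is at most $(n/h)e^{-h/\mu}$. Taking $h=\lceil2\mu\log d\rceil$ gives $\max_j\ell_j\le3\mu\log d$ with probability at least $1-1/d$.

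It remains to show that $\sum\ell_j^2\ge n\mu/32$ with probability at least $1-2/d$. This is clear for $n\le d$. For $n>d$, consider the blocks opened by the first $d$ voters. Later voters join them according to a P\'olya urn with initial weights $d,d$. Their total size therefore has mean at least $n/2$ and variance
\[
\frac{(n-d)(n+d)}{4(2d+1)}\le\frac{n^2}{8d}.
\]
By Chebyshev's inequality it is at least $n/4$ with probability at least $1-2/d$. There are at most $d$ such blocks, so in this case $\sum\ell_j^2\ge n^2/(16d)\ge n\mu/32$.
\end{proof}

\subsection*{Gaussian approximation for cones}

We need a central limit theorem for sums of copies of $v$ with weights at most $\omega$. Bounds for general convex sets \cite{Be05,Zh26} involve the third moment $\E|v|^3=r^{3/2}$. They are useful for small rank but do not reach the threshold. For cones, the factor $r^{1/2}$ suffices up to logarithms.

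The proof combines Lindeberg's replacement method, a self-bounding argument in the style of Bergstr\"om, and an anti-concentration inequality from \cite{CCK15}. Related bounds for polyhedra appear in \cite{HKM12,CCKK26}, and the latter also use Gaussian width. We give a full proof because we need a bound that is free of the number of inequalities.

\begin{lemma}\label{lem:clt}
Let $v$ be uniformly distributed on a list of $d\ge6$ vectors in $\R^r$ and satisfy \eqref{eq:iso}. Let $X=\sum_{j=1}^Jw_jv^{(j)}$, where the $v^{(j)}$ are independent copies of $v$, $\sum w_j^2=1$, and $|w_j|\le\omega$ for some $\omega\ge1/d$. Then every Boolean combination $\ME$ of $k$ cones in $\R^r$ satisfies
\[
|\Prob(X\in\ME)-\gamma(\ME)|\le Ck\,\omega\sqrt r\,\log^{5/2}d .
\]
\end{lemma}

\begin{proof}
Put $L=\log d$ and $\delta=\omega\sqrt{rL}\ge1/d$. The claimed bound is $Ck\delta L^2$. We may assume that $\delta L^2$ is small, so that $\delta<1$ and $d$ is large. Note that $r\le d$.

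Ignoring the empty cone and the whole space, each cone $\MK$ satisfies
\[
\{f<0\}\subset\MK\subset\{f\le0\},\qquad f(x)=\max_{a\in T}\langle a,x\rangle,
\]
for a finite set $T$ of unit vectors. Call $f$ \emph{narrow} if $\E f(G)\le3\sqrt L$. For narrow $f$, every interval $S$ and every matrix $M$ of operator norm at most~$1$,
\begin{align}
\Prob(f(G)\in S)&\le8|S|\sqrt L,\label{eq:anti}\\
\Prob\Big(\max_{a\in T}|\langle a,MG\rangle|>10\sqrt L\Big)&\le2d^{-24}.\label{eq:conc}
\end{align}
Indeed, \cite[Theorem 3(i)]{CCK15} states that $\Prob(|f(G)-s|\le\epsilon)\le4\epsilon(\E f(G)+1)$ for all $s$ and all $\epsilon>0$. This gives \eqref{eq:anti}. Jensen's inequality gives $\E f(\pm MG)\le\E f(G)$, and \eqref{eq:conc} follows from Gaussian concentration.

Until Step~4, suppose that the functions $f_1,\dots,f_k$ of our cones are narrow. Their sets of unit vectors are $T_1,\dots,T_k$.

\emph{Step 1: replacing one summand.}
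Let $b\ge10\delta\sqrt L$. Let $h_i$ decrease linearly from $1$ to $0$ on an interval $S_i$ of length $b$ and be constant on either side of it. Let $H:[0,1]^k\to[0,1]$ be multilinear, and put $\varphi=H(h_1\circ f_1,\dots,h_k\circ f_k)$. Almost everywhere,
\begin{equation}\label{eq:grad}
\nabla\varphi=\sum_ic_ia_i,\qquad a_i\in T_i,\qquad|c_i|\le b^{-1}\mathbf 1\{f_i\in S_i\}.
\end{equation}
We claim that for $x\in\R^r$, $\sigma\ge\delta$ and $|w|\le\omega$,
\begin{multline}\label{eq:step}
|\E\varphi(x+\sigma G+wv)-\E\varphi(x+\sigma G+wG')|\\
\le Cw^2\sum_i\Big(\frac{\delta\sqrt L}{\sigma^2b}\Prob\big(f_i(x+\sigma G)\in S_i\big)+d^{-7}\Big).
\end{multline}
Write $\sigma G$ as $\tau G_1+\tau G_2$ with $\tau=\sigma/\sqrt2$, and let $\psi(x)=\E\varphi(x+\sigma G)$. Let $z$ be $v$ or $G'$, and expand $\psi(x+wz)$ by Taylor's formula with second order integral remainder. The linear term has mean zero. In the remainder we move one derivative onto the density of $G_1$, and we absorb the shift of the argument into the density of $G_2$. This gives
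\[
\E\psi(x+wz)-\psi(x)=\frac{w^2}\tau\int_0^1(1-t)\,\E\big\langle\nabla\varphi(x+\tau G_1+\tau G_2),M_zG_1\big\rangle\,dt,
\]
where
\[
M_z=\E_z\big[zz^t\exp\big(\lambda\langle G_2,z\rangle-\lambda^2|z|^2/2\big)\big],\qquad\lambda=tw/\tau .
\]
The matrix $M_z$ is a function of $G_2$, and $|\lambda|\sqrt{rL}\le\sqrt2\,\delta/\sigma\le\sqrt2$. Completing the square gives
\[
M_{G'}=(1+\lambda^2)^{-r/2}\exp\Big(\frac{\lambda^2|G_2|^2}{2(1+\lambda^2)}\Big)\Big(\frac I{1+\lambda^2}+\frac{\lambda^2G_2G_2^t}{(1+\lambda^2)^2}\Big).
\]

With probability at least $1-2d^{-23}$ we have $|\langle G_2,v\rangle|\le7\sqrt{rL}$ for all $d$ values of $v$. Then also $|G_2|^2=\E_v\langle G_2,v\rangle^2\le49rL$. On this event both $M_v$ and $M_{G'}$ are within $C\delta/\sigma$ of $I$ in operator norm. Put $M=M_v-M_{G'}$. As $G_1$ is independent of $M$, \eqref{eq:conc} gives
\[
\max_{a\in T_i}|\langle a,MG_1\rangle|\le C\delta\sqrt L/\sigma
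\]
outside an event of probability at most $4d^{-23}$. With \eqref{eq:grad} this yields the main term of \eqref{eq:step}.

For the exceptional event, note that $\E\|M_z\|^2\le\E\,|z|^4e^{\lambda^2|z|^2}\le Cr^2$, since $\lambda^2\le2/(rL)$. So $\E|MG_1|^2\le Cd^3$. By Cauchy--Schwarz and $\sigma,b\ge1/d$, this event contributes at most $Cw^2d^{-7}$ for each $i$. This proves \eqref{eq:step}.

\emph{Step 2: replacing all summands.}
For $0\le j\le J$ put
\[
Y_j=\sum_{l\le j}w_lv^{(l)},\qquad\sigma_j^2=\delta^2+\sum_{l>j}w_l^2,\qquad X_j=Y_j+\sigma_jG .
\]
Thus $X_0=\sqrt{1+\delta^2}\,G$ and $X_J=X+\delta G$. Let
\[
D_i=\max_j\sup_s|\Prob(f_i(X_j)\le s)-\Prob(f_i(X_0)\le s)| .
\]
Adding $w_jG'$ to $Y_{j-1}+\sigma_jG$ produces a copy of $X_{j-1}$. By \eqref{eq:conc}, this changes $f_i$ by at most $b$, except with probability $2d^{-24}$. So \eqref{eq:anti} gives
\[
\Prob\big(f_i(Y_{j-1}+\sigma_jG)\in S_i\big)\le C(b\sqrt L+D_i).
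\]
Since $\sigma_{j-1}^2\le2\sigma_j^2$, we have $\sum_jw_j^2/\sigma_j^2\le2\log(\sigma_0^2/\sigma_J^2)\le CL$. We apply \eqref{eq:step} with $x=Y_{j-1}$, $\sigma=\sigma_j$ and $w=w_j$, and sum. For every $j$ we obtain
\begin{equation}\label{eq:tele}
|\E\varphi(X_j)-\E\varphi(X_0)|\le C_1\frac{\delta L^{3/2}}b\sum_i(b\sqrt L+D_i),
\end{equation}
with an absolute constant $C_1\ge10$.

\emph{Step 3: removing the smoothing.}
Fix $b=2C_1\delta L^{3/2}$. Apply \eqref{eq:tele} to the single function $\varphi=h_i\circ f_i$, with $S_i=[s,s+b]$ and with $S_i=[s-b,s]$. By \eqref{eq:anti},
\[
D_i\le8b\sqrt L+\tfrac12(b\sqrt L+D_i),
\]
so $D_i\le17b\sqrt L\le C\delta L^2$.

Now take $S_i=[0,b]$, and let $H$ be the multilinear extension of the Boolean function defining $\ME$. By \eqref{eq:tele}, $|\E\varphi(X_J)-\E\varphi(X_0)|\le Ck\delta L^2$. We have $\varphi(X_J)=\mathbf 1_\ME(X)$ unless $|f_i(X_J)|\le2b$ or $|f_i(X_J)-f_i(X)|>b$ for some $i$. By \eqref{eq:anti}, \eqref{eq:conc} and the bound on $D_i$, this has probability at most $Ck\delta L^2$. The same argument compares $\E\varphi(X_0)$ with $\gamma(\ME)$. This proves the lemma for narrow functions.

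\emph{Step 4: the other cones.}
Suppose that the function $f$ of $\MK$ is not narrow. Build up $T$ one vector at a time. The expected maximum starts at $0$ and grows by at most $1$ in each step. So some subset of $T$ defines a function $f'$ with $2\sqrt L\le\E f'(G)\le3\sqrt L$. The cone $\{f'\le0\}$ contains $\MK$, and by concentration its Gaussian measure is at most $d^{-2}$. By the narrow case it contains $X$ with probability at most $C\delta L^2$. Replacing $\MK$ by the empty set therefore changes both probabilities by at most $C\delta L^2$.
\end{proof}

\subsection*{Comparing the cultures}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given the blocks, $\sum_\pi x_\pi v_\pi$ is a positive multiple of $\sum_jw_jv^{(j)}$ with $w_j=\ell_j/(\sum_i\ell_i^2)^{1/2}$. So \eqref{eq:angle} follows from Lemmas \ref{lem:sym}, \ref{lem:blocks} and~\ref{lem:clt}. With equal weights we get the same bound for $\IC_n$.

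Put $y=k\sqrt r\log^{7/2}d$. For \eqref{eq:uniform} it suffices to prove the bound $C(y^4/d)^{1/5}$, and we may assume $y^4\le d$. Let $n_0=(yd)^{2/5}\le d$. For $n\le n_0$ the bound follows from \eqref{eq:birthday}. For $n>n_0$, both probabilities are within $Cy\,n_0^{-1/2}=C(y^4/d)^{1/5}$ of $\gamma(\ME)$.
\end{proof}

\section{A threshold at half of the candidates}\label{sec:half}

For a set of $s$ candidates and an order on it, consider the number of voters whose ranking induces that order. A form is \emph{$s$-local} if it is a linear combination of such counts. Margins and Borda scores are $2$-local, and an $s$-local form is $s'$-local for $s\le s'\le m$. The balanced $s$-local forms make up an invariant space of dimension at most $m^s$. For $s\sim\alpha m$ we have $m^s=d^{\alpha+o(1)}$.

\begin{theorem}\label{thm:half}
Fix $0<\varepsilon<\frac12$.
\begin{enumerate}
\item[(a)] Let $s\le(\frac12-\varepsilon)m$. Then $\IAC_n(\ME)-\IC_n(\ME)\to0$ as $m\to\infty$, uniformly over all $n$ and all Boolean combinations $\ME$ of at most $d^{\varepsilon/3}$ cones defined by balanced $s$-local forms.
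\item[(b)] Let $s=\lceil(\frac12+\varepsilon)m\rceil$. For all large $m$ there are a number $n$ and a single cone $\MK$, defined by balanced $s$-local forms, such that $\IC_n(\MK)-\IAC_n(\MK)>1/300$.
\end{enumerate}
\end{theorem}

In particular, no bound like \eqref{eq:uniform} can tend to zero for all ranks up to $d^{\alpha}$ with $\alpha>\frac12$.

\begin{proof}
In (a), the right side of \eqref{eq:uniform} is at most $d^{\varepsilon/3-2\varepsilon/5+o(1)}$.

For (b) we construct a cone that detects whether two voters have the same ranking. Let $n=\lceil d^{1/4}\rceil^2$. For large $m$ we have $n/s!\le d^{-\varepsilon/2}$. Let $\kappa(\pi,\sigma)$ be the fraction of the $s$-sets of candidates on which the rankings $\pi$ and $\sigma$ agree. Its average over $\sigma$ is $1/s!$. Let $u(x)$ be the margin of $\cand a$ over $\cand b$. Define $\MK$ by the balanced $s$-local inequalities
\[
\frac{u(x)}{\sqrt n}\ge\sum_\sigma\Big(\kappa(\pi,\sigma)-\frac1{s!}\Big)x_\sigma\qquad\text{for all }\pi .
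\]
A voting situation with $n$ voters lies in $\MK$ exactly when $Z\ge N$, where
\[
Z=\frac{u(x)}{\sqrt n}+\frac n{s!},\qquad N=\max_\pi\sum_\sigma\kappa(\pi,\sigma)x_\sigma .
\]
If some ranking is repeated, then $N\ge2$. Fix $0<t<\frac14$. We claim that under IC, with probability tending to $1$,
\begin{equation}\label{eq:N}
N\le2+t,\qquad\text{and }N\le\tfrac74+t\text{ if no ranking is repeated.}
\end{equation}

Put $\tau=\varepsilon t/4$, and call $\sigma$ \emph{close} to $\pi$ if $\kappa(\pi,\sigma)>\tau$. For fixed $\pi$, the voters not close to $\pi$ contribute a sum of independent terms in $[0,\tau]$ with total mean at most $d^{-\varepsilon/2}$. By Chernoff's bound, this sum exceeds $t$ with probability at most $(e\,d^{-\varepsilon/2}/t)^{t/\tau}=O(d^{-2})$. With high probability it is therefore at most $t$ for every $\pi$.

Choose $q$ with $(3/4)^q<\tau$. The probability that a random $s$-set contains none of $q$ given disjoint pairs tends to $(1-(\frac12+\varepsilon)^2)^q<\tau$. So for large $m$, close rankings cannot disagree on $q$ disjoint pairs. They must then agree after deleting $2q$ suitable candidates. Thus at most $m^{4q}$ rankings are close to $\pi$. The probability that some $\pi$ has three close voters is at most $d\,n^3(m^{4q}/d)^3\to0$.

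Finally, two distinct rankings $\sigma,\sigma'$ disagree on a pair, and this pair lies in at least a quarter of the $s$-sets. Hence $\kappa(\pi,\sigma)+\kappa(\pi,\sigma')\le\frac74$. This proves \eqref{eq:N}.

Under IC, $Z$ converges in law to a standard normal variable. The same holds under IAC: giving a fresh ranking to each voter who joins an existing block produces IC, and changes $O(1)$ rankings in expectation.

Let $p=\IC_n(\MK\cap\{Z<2\})$. The situations in this event have no repeated ranking, so its IAC probability is $\lambda p$ with
\[
\lambda=\frac{d^n}{d(d+1)\cdots(d+n-1)}\to e^{-1/2}.
\]
Together with \eqref{eq:N} this gives
\[
\IAC_n(\MK)\le1-\Phi(2)+\lambda p+o(1),\qquad\IC_n(\MK)\ge1-\Phi(2+t)+p-o(1).
\]
To bound $p$, condition on the set of voters who prefer $\cand a$ to $\cand b$. For bounded $Z$ we have two groups of $(\frac12+o(1))n$ voters, each choosing among its own $d/2$ rankings. The probability of no repetition is then $e^{-1/2}+o(1)$. By \eqref{eq:N}, $p\ge e^{-1/2}(\Phi(2)-\Phi(\frac74+t))-o(1)$. As $t$ was arbitrary,
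\[
\liminf_{m\to\infty}\big(\IC_n(\MK)-\IAC_n(\MK)\big)\ge(1-e^{-1/2})e^{-1/2}\big(\Phi(2)-\Phi(\tfrac74)\big)>0.004 .\qedhere
\]
\end{proof}

\section{Limiting probabilities for many candidates}\label{sec:examples}

\subsection*{Condorcet's paradox}

Let $\Psi_j(\rho)$ be the probability that $j$ jointly normal standard variables with common correlation $\rho\in[0,1)$ are all positive. It is a one-dimensional integral,
\[
\Psi_j(\rho)=\int_\R\Phi\big(u\sqrt{\rho/(1-\rho)}\big)^j\,d\Phi(u).
\]
Recall that $P_m$ and $Q_m$ are the probabilities of a Condorcet winner under IAC and IC as $n\to\infty$. It is classical that $Q_m=m\Psi_{m-1}(1/3)$ (see \cite{NW68}). In particular $Q_2=1$.

\begin{theorem}\label{thm:condorcet}
For every $m\ge7$,
\begin{equation}\label{eq:expansion}
\left|P_m-Q_m-\frac{m(m-1)(m-2)}{8\sqrt2\,\pi\,(m!+2)}\,\Psi_{m-3}(1/5)\right|\le\frac{0.4\,m^5}{m!^2}.
\end{equation}
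For every $m\ge3$ we have $Q_m<P_m<Q_{m-1}$. In particular, $P_m$ is strictly decreasing.
\end{theorem}

The error in \eqref{eq:expansion} is below $10^{-5}$ for eight candidates and below $4\cdot10^{-9}$ for ten.

We first record a gap between consecutive IC values. Let $Q_{m,n}$ be the IC probability of a Condorcet winner for an odd number $n\ge3$ of voters. Kim and Shin \cite[equation (3.1)]{KS26} show that
\[
Q_{m,n}-Q_{m+1,n}=\int_0^{1/2}y(1-y)\big((1-y)^{m-1}-y^{m-1}\big)\,d\zeta_n(y)\qquad(m\ge2)
\]
for a positive measure $\zeta_n$ that does not depend on $m$. Their Theorem~1.1 gives $Q_{3,n}\le Q_{3,3}=17/18$. Since $(1-y)^{m-1}-y^{m-1}\ge(m-1)2^{2-m}(1-2y)$, comparison with the case $m=2$ yields
\begin{equation}\label{eq:gap}
Q_{m,n}-Q_{m+1,n}\ge(m-1)2^{2-m}/18 .
\end{equation}
The same bound follows for $Q_m-Q_{m+1}$.

\begin{proof}[Proof of Theorem~\ref{thm:condorcet}]
For $m\le6$ the inequalities follow from the values of $P_m$ in \cite{GF76,Ge01,BI23,DI26} and of $Q_m$ in \cite{NW68}. The values $P_5$ and $P_6$ were obtained by exact computer calculations. Rounded to four places:
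\[
\begin{array}{c|cccc}
m&3&4&5&6\\\hline
P_m&0.9375&0.8384&0.7526&0.6856\\
Q_m&0.9123&0.8245&0.7487&0.6848
\end{array}
\]
From now on let $m\ge7$ and $N=m!/2$.

\emph{Step 1: a Gaussian mixture.}
For a ranking, let $\xi\in\{\pm1\}^{m-1}$ record whether $\cand a$ is above each opponent. As $n\to\infty$ under IAC, $x/n$ becomes uniform on the simplex. It is thus proportional to a vector of independent standard exponential variables.

Pair each ranking with its reverse, which has the vector $-\xi$, and let $\xi^{(1)},\dots,\xi^{(N)}$ represent the pairs. The difference of two independent standard exponential variables has the law of $\sqrt{2e}\,Z$, with $e$ exponential and $Z$ an independent standard normal variable: both have characteristic function $1/(1+t^2)$. So, up to a positive factor, the margins of $\cand a$ are conditionally centered Gaussian with covariance
\[
R=\sum_{l=1}^Np_l\,\xi^{(l)}(\xi^{(l)})^t,\qquad p_l=\frac{e_l}{e_1+\dots+e_N},
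\]
where the $e_l$ are independent standard exponential variables. The mean $R_0=\E R$ has ones on the diagonal and $1/3$ elsewhere. If $\Psi(R)$ denotes the probability of the positive orthant, then
\[
P_m=m\,\E\Psi(R),\qquad Q_m=m\Psi(R_0).
\]
We expand $\Psi$ around $R_0$. The linear term has mean zero.

\emph{Step 2: the quadratic term.}
For a uniform ranking, $\xi$ can be generated by choosing $u$ uniformly in $[-1,1]$ and then independent signs with mean $u$. Write $s_\nu=\sum_it_i^\nu$. Taking moments gives $q(t):=\E\langle t,\xi\rangle^2=(s_1^2+2s_2)/3$. It also gives the fourth cumulant $\chi(t)=\E\langle t,\xi\rangle^4-3q(t)^2$:
\begin{equation}\label{eq:cumulant}
\begin{split}
15\chi&=4s_2^2-2s_1^4-8s_1^2s_2-16s_1s_3-8s_4\\
&=4s_2^2-2s_1^4-8\sum\nolimits_it_i^2(s_1+t_i)^2 .
\end{split}
\end{equation}

Let $\phi(z)$ be the Gaussian density with covariance $R_0$. For a polynomial $F(t)$, let $\Lambda(F)$ be the integral of $F(\partial)\phi$ over the positive orthant. By the heat equation, the quadratic Taylor term of $\Psi(R)$ is $\frac18\Lambda(\langle t,(R-R_0)t\rangle^2)$. By the covariances of the $p_l$, its mean is
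\[
\Theta=\frac{\Lambda(\chi+2q^2)}{8(N+1)} .
\]
Apply $\partial_iF(\partial)$ to the identity $(R_0\partial)_i\phi=-z_i\phi$ and integrate over the orthant. The term $\partial_i(z_iF(\partial)\phi)$ integrates to zero, which leaves
\[
\Lambda\big(t_i(s_1+2t_i)F\big)=-3\Lambda\big(t_i\,\partial F/\partial t_i\big).
\]
Put $D=\Lambda(s_1^2)$. We take $F=1,\ s_1^2,\ s_2,\ t_is_1,\ t_i^2$ in turn and sum over $i$. This gives $\Lambda(s_2)=-D/2$ and
\begin{align*}
\Lambda(s_1^4+2s_1^2s_2)&=-6D,&\Lambda(s_1^2s_2+2s_2^2)&=3D,\\
\Lambda(s_1^2s_2+2s_1s_3)&=-\tfrac32D,&\Lambda(s_1s_3+2s_4)&=3D.
\end{align*}
The first two of these four equations show that $\Lambda(q^2)=0$. Combining all four with coefficients $2,-2,6,4$ shows that $\Lambda(\chi)=D$. Moreover $\Psi_{m-1}'(1/3)=\frac12\Lambda(s_1^2-s_2)=\frac34D$. Plackett's formula \cite{Pl54} gives
\begin{equation}\label{eq:plackett}
\Psi_j'(\rho)=\binom j2\frac{\Psi_{j-2}(\rho/(1+2\rho))}{2\pi\sqrt{1-\rho^2}} .
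\end{equation}
Hence
\[
\Theta=\binom{m-1}2\frac{\Psi_{m-3}(1/5)}{8\sqrt2\,\pi\,(N+1)},
\]
and $m\Theta$ is the correction term in \eqref{eq:expansion}.

\emph{Step 3: the remainder.}
As in \cite{DI26}, we expand the indicator $\prod_i(1+\sgn z_i)/2$ of the orthant. Odd products have mean zero and the opponents are exchangeable, so
\begin{equation}\label{eq:signs}
\E\Psi(R)=2^{1-m}\sum_{j\text{ even}}\binom{m-1}j\E\mu_j(R).
\end{equation}
Here $\mu_j(R)$ is the Gaussian mean of the product of the first $j$ signs. The same identity holds for the means of the Taylor terms of each degree.

Fix an even $j\ge2$ and keep only the first $j$ coordinates. Put
\[
\eta=R_0^{-1/2}\xi,\qquad B=\eta\eta^t-I,\qquad A=\sum_lp_lB_l,
\]
where $B_l$ is the value of $B$ at $\xi^{(l)}$. We use Euclidean norms for matrices and tensors, and write $y=\|A\|$. Then $\mu_j(R)$ is the mean of a fixed function bounded by $1$ under the Gaussian law with covariance $I+A$.

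For $y<1$, the density of this law with respect to the standard Gaussian has the orthogonal Hermite expansion
\[
\sum_{\nu\ge0}\frac{\langle\mathrm{He}_{2\nu},A^{\otimes\nu}\rangle}{2^\nu\nu!},
\]
as one sees by taking Fourier transforms. For any tensor $T$, the function $\langle\mathrm{He}_{2\nu},T\rangle$ has $L^2$ norm at most $\sqrt{(2\nu)!}\,\|T\|$. So the Taylor term $\theta_\nu$ of degree $\nu$ of $\mu_j$ is a linear functional of $A^{\otimes\nu}$ of norm at most $(\binom{2\nu}\nu4^{-\nu})^{1/2}$. This is less than $0.56$ for $\nu=3$ and less than $0.53$ for $\nu\ge4$. By orthogonality, $|\mu_j-\sum_{\nu\le3}\theta_\nu|$ is at most
\[
\frac{0.53\,y^4}{\sqrt{1-y^2}}\quad\text{if }y<1,\qquad\text{and}\qquad1+\Big(1+\frac{y^2}2+\frac{3y^4}8+\frac{5y^6}{16}\Big)^{1/2}\quad\text{always}.
\]
Using the first bound for $y^2\le0.94$ and the second otherwise, we get
\begin{equation}\label{eq:taylor}
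\Big|\mu_j-\sum_{\nu\le3}\theta_\nu\Big|\le0.53\,y^4+2.5\,y^6 .
\end{equation}

Next we show that, with $B'$ an independent copy of $B$,
\begin{equation}\label{eq:abc}
\begin{gathered}
\E\|B\|^2\le a:=1.2j^2-j,\qquad\|B\|^2\le b:=2.25j^2,\\
\E\langle B,B'\rangle^2\le c:=3.12j^2 .
\end{gathered}
\end{equation}
We have $\|B\|^2=|\eta|^4-2|\eta|^2+j$ and $|\eta|^2=\frac32(j-S^2/(j+2))$, where $S=\sum_i\xi_i$ is uniform on $\{-j,-j+2,\dots,j\}$. From
\[
\E S^2=\frac{j(j+2)}3,\qquad\E S^4=\frac{j(j+2)(3j^2+6j-4)}{15}
\]
we get $\E|\eta|^4=1.2j^2-0.6j/(j+2)$. The first two bounds follow. By \eqref{eq:cumulant} we have $\chi\le0.6\,q^2$, so $\E\langle t,\eta\rangle^4\le3.6|t|^4$. With $F=\langle\eta,\eta'\rangle^2-|\eta'|^2$ we have $\langle B,B'\rangle=F-\E[F\mid\eta]$. Therefore $\E\langle B,B'\rangle^2\le\E F^2\le2.6\,\E|\eta|^4$, which gives the third bound.

The sum $e=\sum_le_l$ is independent of $A$, and $\E e^\nu\ge N^\nu$. Since $\sum_lB_l=0$, we have $eA=\sum_l(e_l-1)B_l$. We expand the moments of this sum in the cumulants of $e_l-1$, which are $(\nu-1)!$ for $\nu\ge2$. With \eqref{eq:abc} and $\|\E B^{\otimes3}\|^2=\E\langle B,B'\rangle^3\le bc$, this gives
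\begin{gather*}
\|\E A^{\otimes3}\|\le\frac{2\sqrt{bc}}{N^2},\qquad\E y^4\le\frac{a^2+2c}{N^2}+\frac{6ab}{N^3},\\
\E y^6\le\frac{15a^3}{N^3}+\frac{130a^2b}{N^4}+\frac{120ab^2}{N^5}.
\end{gather*}
In the last bound, the partitions of six indices of shapes $(2,2,2)$, $(4,2)$, $(3,3)$ and $(6)$ contribute the coefficients $15$, $90$, $40$ and $120$. By \eqref{eq:taylor} we get $|\E\mu_j-\theta_0-\E\theta_2|\le\epsilon_j/N^2$, where
\[
\epsilon_j=1.12\sqrt{bc}+0.53\Big(a^2+2c+\frac{6ab}N\Big)+2.5\Big(\frac{15a^3}N+\frac{130a^2b}{N^2}+\frac{120ab^2}{N^3}\Big).
\]
So \eqref{eq:signs} gives
\[
\Big|\frac{P_m-Q_m}m-\Theta\Big|\le\frac{\epsilon}{N^2},\qquad\epsilon=2^{1-m}\sum_{j\ge2\text{ even}}\binom{m-1}j\epsilon_j .
\]

\emph{Step 4: the constants.}
For $m=7$ we have $N=2520$ and find $\epsilon_2\le30$, $\epsilon_4\le280$ and $\epsilon_6\le1750$. Hence $\epsilon\le100$. For $m\ge8$ we have $j^2/N\le1/400$, so $\epsilon_j\le6.28j^2+0.93j^4\le2.5j^4$. The fourth moment of the binomial distribution then gives
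\[
\epsilon\le2.5\cdot\frac{m(m-1)(m^2+3m-6)}{32}\le\frac{m^4}{10}.
\]
This proves \eqref{eq:expansion} for all $m\ge7$.

By \eqref{eq:plackett} we have $\Psi_j(\rho)\ge2^{-j}$. Inserting this into \eqref{eq:plackett} and integrating gives
\[
\Psi_j(1/5)\ge2^{-j}\Big(1+\frac{j(j-1)}{5\pi}\Big).
\]
For $m=7$ we get $\Psi_4(1/5)\ge0.11$, so $N^2\Theta>116>\epsilon$. For $m\ge8$ we get $N^2\Theta\ge\binom{m-1}22^{4-m}N/36$. This bound equals $735>8^4/10$ at $m=8$. It grows by a factor of more than $4$ in each step, while $m^4$ grows by a factor of less than $2$. So $N^2\Theta>\epsilon$ for all $m\ge7$, and
\[
0<P_m-Q_m<2m\Theta\le\frac1{35\,(m-3)!}<\frac{(m-2)2^{3-m}}{18}.
\]
By \eqref{eq:gap}, the right side is at most $Q_{m-1}-Q_m$.
\end{proof}

Theorem~\ref{thm:main} is uniform in $n$, so it also carries monotonicity in the number of candidates from IC to IAC for finite electorates.

\begin{corollary}
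There is an $m_0$ such that, for all $m\ge m_0$ and all odd $n\ge3$, a Condorcet winner is strictly less likely under IAC with $m+1$ candidates than with $m$.
\end{corollary}

\begin{proof}
The errors in \eqref{eq:uniform} are at most $(m!)^{-1/5+o(1)}$. For large $m$ their sum is smaller than the gap \eqref{eq:gap}.
\end{proof}

\subsection*{Condorcet efficiency and Plurality vs Plurality Runoff}

The \emph{Condorcet efficiency} of a rule is the probability that it elects the Condorcet winner, given that one exists. By Theorem~\ref{thm:main}, the remaining examples reduce to short Gaussian calculations.

\begin{theorem}\label{thm:limits}
Consider the limiting probabilities under IAC for $n\to\infty$. As $m\to\infty$,
\begin{enumerate}
\item[(a)] the Condorcet efficiency of plurality voting is $(1+o(1))/m$;
\item[(b)] the Condorcet efficiencies of the Borda rule and of its runoff version tend to $1$;
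\item[(c)] the probability that the plurality winner loses the runoff tends to $1/2$.
\end{enumerate}
\end{theorem}

For five candidates the two efficiencies in (b) are about $0.8544$ and $0.9912$ \cite{BI23}. So neither sequence is decreasing, contrary to \cite[Conjecture~2]{BI23}.

\begin{proof}
By \eqref{eq:angle} we may replace $x$ by a standard Gaussian vector, at an additive cost smaller than every power of $1/m$. Let $X_{\cand{ab}}$ be the margins and $Y_{\cand a}$ the plurality scores, each scaled to variance $1$. The $Y_{\cand a}$ are independent. Margins of disjoint pairs are uncorrelated, and for distinct $\cand a,\cand b,\cand c$,
\[
\E X_{\cand{ab}}X_{\cand{ac}}=\tfrac13,\qquad\E X_{\cand{ab}}Y_{\cand a}=m^{-1/2},\qquad\E X_{\cand{ab}}Y_{\cand c}=0 .
\]
So we may write (cf.\ \cite{HT20} for the margins)
\[
\sqrt3\,X_{\cand{ab}}=U_{\cand a}-U_{\cand b}+W_{\cand{ab}},\qquad Y_{\cand a}=\sqrt{3/m}\;U_{\cand a}+\sqrt{1-3/m}\;Z_{\cand a}.
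\]
Here $U,W,Z$ have independent standard normal entries, except that $W_{\cand{ba}}=-W_{\cand{ab}}$.

Let $\mathcal W$ be the event that $\cand a$ is the Condorcet winner. By May's formula $Q_m\sim\sqrt{8\pi\log m}/m$ \cite{Ma71}, it has probability at least $m^{-2}$ for large $m$.

(a) Outside an event of probability $O(m^{-7})$, all $|U_{\cand b}|$ are at most $4\sqrt{\log m}$. Given such $U$ and any $W$, the plurality winner is the position of the maximum of $Z+\beta$, where all $|\beta_{\cand b}|\le\alpha$ with $\alpha=O(\sqrt{\log m/m})$. The probability that $\cand a$ wins lies between the two integrals $\int\Phi(z\pm2\alpha)^{m-1}d\Phi(z)$. A shift by $2\alpha$ changes the normal density by a factor $1+o(1)$ on $|z|\le4\sqrt{\log m}$, so both integrals are $(1+o(1))/m$. As $\mathcal W$ depends only on $U$ and $W$, this proves~(a).

(b) The Borda rule orders the candidates by $U_{\cand b}+m^{-1}\sum_{\cand c\ne\cand b}W_{\cand{bc}}$. Outside an event of probability at most $2me^{-m/2}$, all the second terms have absolute value at most $1$. Next,
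\[
\Prob(\mathcal W\mid U_{\cand a}=u)=\Phi(u/\sqrt2)^{m-1}\le\exp(-m^{0.09})
\]
for $u\le1.9\sqrt{\log m}$ and large $m$. Both bounds are $o(m^{-2})$. So, given $\mathcal W$, with high probability the second terms are bounded by $1$ and $U_{\cand a}>1.9\sqrt{\log m}$.

Given $\mathcal W$ and $U_{\cand a}$, each other $U_{\cand b}$ has the normal density multiplied by a decreasing function. It is thus stochastically smaller than a standard normal variable. By a union bound, all of them are below $1.5\sqrt{\log m}$ with high probability. Then $\cand a$ is the Borda winner, and as the Condorcet winner she also wins the runoff.

(c) The variable $X_{\cand{ab}}-(Y_{\cand a}-Y_{\cand b})/\sqrt m$ is independent of $Y$ and has variance $1-2/m$. Let $\Delta$ be the difference between the two largest plurality scores. The probability in question is $\E\,\Phi(-\Delta/\sqrt{m-2})$. It tends to $1/2$, since $\Delta=O(\sqrt{\log m})$ with high probability.
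\end{proof}

\section{Conclusions}

Merging equal columns lowers the dimension of a voting polytope, but the dimension still grows with the number of candidates. The symmetry among the candidates helps in another way: in a system of small rank, no single ranking can carry much weight. For the usual balanced events, the choice between IAC and IC therefore becomes immaterial as $m$ grows, whatever the number of voters.

We have not computed the constant in Theorem~\ref{thm:main}, so it is a statement about large $m$, and we do not claim that the exponent $1/5$ is optimal. Our bounds are explicit only for Condorcet's paradox, where they take over at the point where the exact computations end. Whether the other sequences of Bruns and Ichim decrease for every $m$ is not decided here.

\begin{thebibliography}{CCKK26}

\bibitem[Be05]{Be05} V.~Bentkus, \emph{A Lyapunov-type bound in $\R^d$}, Theory Probab. Appl. \textbf{49} (2005), 311--323.

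\bibitem[Be85]{Be85} S.~Berg, \emph{Paradox of voting under an urn model: the effect of homogeneity}, Public Choice \textbf{47} (1985), 377--387.

\bibitem[BB83]{BB83} S.~Berg and B.~Bjurulf, \emph{A note on the paradox of voting: anonymous preference profiles and May's formula}, Public Choice \textbf{40} (1983), 307--316.

\bibitem[BM73]{BM73} D.~Blackwell and J.~B. MacQueen, \emph{Ferguson distributions via P\'olya urn schemes}, Ann. Statist. \textbf{1} (1973), 353--355.

\bibitem[BI23]{BI23} W.~Bruns and B.~Ichim, \emph{Computations of volumes in five candidates elections}, Sci. Rep. \textbf{13} (2023); numbering as in arXiv:2109.00473.

\bibitem[CCK15]{CCK15} V.~Chernozhukov, D.~Chetverikov and K.~Kato, \emph{Comparison and anti-concentration bounds for maxima of Gaussian random vectors}, Probab. Theory Related Fields \textbf{162} (2015), 47--70.

\bibitem[CCKK26]{CCKK26} V.~Chernozhukov, D.~Chetverikov, K.~Kato and Y.~Koike, \emph{Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions}, arXiv:2611.21474.

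\bibitem[DI26]{DI26} B.~Dumitru and B.~Ichim, \emph{The Condorcet paradox in six-candidate elections under Impartial Anonymous Culture}, arXiv:2612.00073.

\bibitem[Ge01]{Ge01} W.~V. Gehrlein, \emph{Condorcet winners on four candidates with anonymous voters}, Econom. Lett. \textbf{71} (2001), 335--340.

\bibitem[Ge06]{Ge06} W.~V. Gehrlein, \emph{Condorcet's Paradox}, Springer, 2006.

\bibitem[GF76]{GF76} W.~V. Gehrlein and P.~C. Fishburn, \emph{Condorcet's paradox and anonymous preference profiles}, Public Choice \textbf{26} (1976), 1--18.

\bibitem[GL11]{GL11} W.~V. Gehrlein and D.~Lepelley, \emph{Voting Paradoxes and Group Coherence}, Springer, 2011.

\bibitem[HT20]{HT20} M.~Harrison-Trainor, \emph{An analysis of random elections with large numbers of voters}, arXiv:2009.02979.

\bibitem[HKM12]{HKM12} P.~Harsha, A.~Klivans and R.~Meka, \emph{An invariance principle for polytopes}, J. ACM \textbf{59} (2012), Art.~29.

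\bibitem[KS26]{KS26} S.~Kim and H.~Shin, \emph{Kelly's conjectures on Condorcet winner probabilities for odd electorates}, arXiv:2610.29904.

\bibitem[Ma71]{Ma71} R.~M. May, \emph{Some mathematical remarks on the paradox of voting}, Behavioral Sci. \textbf{16} (1971), 143--151.

\bibitem[NW68]{NW68} R.~G. Niemi and H.~F. Weisberg, \emph{A mathematical solution for the probability of the paradox of voting}, Behavioral Sci. \textbf{13} (1968), 317--323.

\bibitem[Pi06]{Pi06} J.~Pitman, \emph{Combinatorial Stochastic Processes}, Lecture Notes in Math. 1875, Springer, 2006.

\bibitem[Pl54]{Pl54} R.~L. Plackett, \emph{A reduction formula for normal multivariate integrals}, Biometrika \textbf{41} (1954), 351--360.

\bibitem[Sc13]{Sc13} A.~Sch\"urmann, \emph{Exploiting polyhedral symmetries in social choice}, Soc. Choice Welf. \textbf{40} (2013), 1097--1110; arXiv:1109.1545.

\bibitem[Zh26]{Zh26} M.~Zhilova, \emph{Sharp and explicit Berry--Esseen inequalities over convex sets}, arXiv:2611.13106.

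\end{thebibliography}

\end{document}
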